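\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{Hierarchical Adversarial Bandits:\\ A Correction and a Short Regret Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits Adversarial Bandit over Bandits (ABoB), in which a parent
bandit selects one of $p$ clusters of $k$ arms and a child bandit selects an arm
inside it. Shabat et al.\ state that, with EXP3 at both levels, the regret over
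$T$ rounds is $\cO(\sqrt{pT\log p}+\sqrt{k^*T\log k^*}+\sqrt{kT\log(k/p)})$,
where $k^*$ is the size of the best arm's cluster. We show that this is false for
the algorithm as published. We then correct the algorithm and prove the full
bound, without its middle term, for every partition and every horizon. The proof
applies one elementary fact about exponential weights twice and quotes no regret
theorem. With side information, some form of which is unavoidable, the same
argument gives the improved rate for Lipschitz clusters.
\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit (MAB) problem, a player pulls one of $k$
arms in each of $T$ rounds, sees only that arm's reward, and is compared with the
best fixed arm. When the arms are the configurations of a large system, it is
natural to group similar ones and to decide in two stages.

Shabat et al.~\cite{abob} develop this idea into the ABoB algorithm. A
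\emph{parent} bandit chooses among $p$ clusters, and the chosen cluster's
\emph{child} bandit chooses an arm. Both then learn from the reward. Their main
guarantee \cite[Theorem 6.2]{abob} is that, with EXP3 at both levels and an
arbitrary partition, the regret is
\begin{equation}\label{eq:target}
 \cO\big(\sqrt{pT\log p}\big)+\cO\big(\sqrt{k^*T\log k^*}\big)
 +\cO\big(\sqrt{kT\log(k/p)}\big),
\end{equation}
where $k^*$ is the size of the cluster containing the best arm.

Our aim is a simple proof of \eqref{eq:target}. \emph{We do not prove it for the
published algorithm, because for that algorithm it is false.} We prove it for a
corrected algorithm that still has one parent, one child per cluster, exponential
weights at both levels, and one observation per round. The correction has three
parts. The child's importance weight includes the parent's probability. The
parent learns from the drop in the child's total weight instead of the raw
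reward. Clusters with more than $\lceil k/p\rceil$ arms, if any, are first cut
into pieces.

\paragraph{Paper Contributions.}
(i) \emph{A Short Proof}: Theorem~\ref{thm:main} gives \eqref{eq:target} with
explicit constants and no $k^*$ term. Its proof consists of
Claim~\ref{clm:hedge} and two chains of inequalities.
(ii) \emph{The Lipschitz Case}: Theorem~\ref{thm:lip} gives the rate of
\cite[Theorem 6.5]{abob} by the same proof, for a concrete child and a concrete
form of side information.
(iii) \emph{The Need for a Correction}: With $\sqrt k$ clusters and a standard
EXP3 parent, the published algorithm can have regret
$\Omega(k^{3/4}\sqrt{T/\log k})$, whatever its children do
(Proposition~\ref{prop:lower}).
The technical appendix shows that retuning EXP3 does not help, and that applying
Claim~\ref{clm:hedge} at more levels removes the logarithms.

\section{Related Work}

For the flat problem, EXP3 has regret $\cO(\sqrt{kT\log k})$ \cite{auer}. We use
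its loss-based form, which needs no explicit exploration \cite{bcb}. The optimal
rate $\cO(\sqrt{kT})$ is attained by INF and Tsallis-INF \cite{ab,zs}. The content
of \eqref{eq:target} is therefore that a \emph{hierarchy}, updating only one child
per round, can keep pace with flat methods. The obstacle is familiar from the work
of Agarwal et al.~\cite{corral}: a child that is rarely selected learns slowly,
and so continues to look bad to its parent.

Closest to our algorithm is the nested exponential weights method of Martin et
al.~\cite{nested}, which is based on McFadden's nested logit rule. Up to initial
weights and tuning, our sampling rule is its two-level case, and our Lipschitz
estimator is theirs. Their analysis uses a nested entropy and gives a bound with
a factor $\sqrt{\log k}$. Eldowa et al.~\cite{eldowa} recently removed this factor
by running follow-the-regularized-leader on all arms with a nested Tsallis
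entropy. Their result already gives the rates of our Lipschitz bounds under the
same feedback. Chen, He and Zhang~\cite{chz} study a model that reveals the whole
selected cluster. Their parent also learns from the weight lost by the child, and
they analyze it through a piecewise continuous process. In contrast, our argument
needs no regularizer, Bregman divergence or continuous process. We claim neither
the nested rule nor the rates as new. What we add is the short derivation and the
correction to \cite{abob}.

Our other ingredients are also borrowed. The quantity that a child reports is the
\emph{mix loss}, and Claim~\ref{clm:hedge} is its standard analysis
\cite{vovk,rooij}. Koren et al.~\cite{klm} pass similar quantities up a tree.
Subtracting a known baseline from the losses is due to Cesa-Bianchi and
Shamir~\cite{cbs}, and Thune and Seldin~\cite{ts} use one extra observation for
the same purpose. Proposition~\ref{prop:lower} is Lattimore's argument on the
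price of favoring an arm \cite{pareto}, applied to a cluster. The example in
Appendix~\ref{app:tuning} exploits the slowness of EXP3 to forget, in the spirit
of \cite{bmsw}.

\section{Problem Formulation and the Nested ABoB Algorithm}

An oblivious adversary fixes rewards $c_t(a)\in[0,1]$ for the $k$ arms and the
rounds $t=1,\dots,T$. In round $t$ the algorithm pulls $a_t$ and observes
$c_t(a_t)$. We write $y_t(a)=1-c_t(a)$ for the loss and $a^*$ for an arm with the
largest total reward. The (expected) regret is
\[
 R(T)=\sum_{t}c_t(a^*)-\E\sum_t c_t(a_t)=\E\sum_t y_t(a_t)-\sum_t y_t(a^*).
\]
Bounds valid for all such sequences extend to random rewards in $[0,1]$ by
conditioning on the rewards. In \cite{abob} the rewards are also $1$-Lipschitz for
a metric on the arms. This is no restriction when all distances equal $1$, and it
matters only in Section~\ref{sec:lip}.

We are given a partition $\cP=\{P^1,\dots,P^p\}$ of the arms. Let
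$s=\lceil k/p\rceil$, and cut each $P^i$ arbitrarily into $\lceil|P^i|/s\rceil$
clusters of size at most $s$. The number $n$ of resulting clusters satisfies
\begin{equation}\label{eq:n}
 n<\sum_{i=1}^p\big(|P^i|/s+1\big)\le 2p .
\end{equation}
If the given clusters have equal sizes, nothing is cut.

The parent and the children are copies of one routine. A \emph{learner} with rate
$\lambda>0$ keeps a weight for each of its options, initially $1$. When called, it
picks an option with probability proportional to its weight. It is then given a
\emph{charge} $z\ge0$ for that option, multiplies the option's weight by
$e^{-\lambda z}$, and returns the \emph{report}
\[
 r=\frac1\lambda\ln\frac{\text{total weight before the update}}
                        {\text{total weight after the update}} .
\]

\begin{algorithm}[ht]
\caption{Nested ABoB}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, and $k$ arms in $n$ clusters of size at most $s$
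\STATE Create a parent learner on the clusters, with rate
       $\eta=\sqrt{2\ln n/(nT)}$.
\STATE Create a child learner on the arms of each cluster, with rate
       $\beta=\sqrt{2\ln s/(kT)}$.
\FOR{$t=1$ to $T$}
 \STATE (a) The parent picks a cluster $P_t$. Let $q_t$ be the probability of this pick.
 \STATE (b) The child of $P_t$ picks an arm $a_t$. Let $x_t$ be its probability within $P_t$.
 \STATE (c) Play $a_t$ and observe its loss $y_t(a_t)$.
 \STATE (d) Charge this child $y_t(a_t)/(q_tx_t)$. Let $r_t$ be its report.
 \STATE (e) Charge the parent $r_t$. Let $r'_t$ be its report (used only in the analysis).
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $n=1$ or $s=1$, the corresponding level has nothing to choose. It reports its
charge unchanged, and all terms involving its rate are omitted below.

\paragraph{Time Complexity.}
A round involves only the parent and one child, so it takes
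$\cO(p+|P_t|)$ operations, as in \cite{abob}.

\section{Analytical Bounds}

\subsection{Arbitrary Clustering: One Claim, Used Twice}\label{sec:main}

We bound the sum of the parent's reports from both sides. Up to error terms, it is
at least the loss of the algorithm and at most the estimated loss of $a^*$.

\begin{claim}\label{clm:hedge}
A learner with $d$ options and rate $\lambda$ satisfies the following on every run.
\begin{enumerate}
\item[(i)] If it picks an option of probability $x$ and is charged $z$, then its
report is nonnegative and $xz-\frac\lambda2xz^2\le r\le xz$.
\item[(ii)] For every option, the sum of all reports is at most
$(\ln d)/\lambda$ plus the sum of the charges for that option.
\end{enumerate}
\end{claim}

\begin{proof}
(i) We have $e^{-\lambda r}=1-x+xe^{-\lambda z}$. This is at most $1$, and by
convexity it is at least $e^{-\lambda xz}$. Also, as
$1-v\le e^{-v}\le1-v+v^2/2$ for $v\ge0$,
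\[
 \lambda r\ge1-e^{-\lambda r}=x(1-e^{-\lambda z})\ge x(\lambda z-\lambda^2z^2/2).
\]
(ii) The reports telescope to $\frac1\lambda\ln(d/W)$, where $W$ is the final
total weight. An option with total charge $Z$ has final weight
$e^{-\lambda Z}\le W$.
\end{proof}

\begin{theorem}\label{thm:main}
For every partition of the $k$ arms into $p$ clusters, every $T\ge1$ and every
reward sequence, Algorithm~\ref{alg:main} satisfies
\[
 R(T)\le\sqrt{2nT\ln n}+\sqrt{2kT\ln s}
 =\cO\big(\sqrt{pT\log p}\big)+\cO\big(\sqrt{kT\log(k/p)}\big).
\]
\end{theorem}

\begin{proof}
Apply Claim~\ref{clm:hedge}(i) to the child and then to the parent. Since
$y_t(a_t)\le1$,
\begin{equation}\label{eq:low}
 y_t(a_t)-\frac{\beta}{2q_tx_t}\le q_tr_t\le1,
 \qquad\text{so}\qquad
 r'_t\ge q_tr_t-\frac\eta2q_tr_t^2\ge y_t(a_t)-\frac{\beta}{2q_tx_t}-\frac{\eta}{2q_t}.
\end{equation}
Apply Claim~\ref{clm:hedge}(ii) to the parent and then to the child of the
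cluster $P^*$ containing $a^*$:
\begin{equation}\label{eq:up}
 \sum_t r'_t\le\frac{\ln n}\eta+\sum_{t:\,P_t=P^*}r_t
 \le\frac{\ln n}\eta+\frac{\ln s}\beta+\sum_{t:\,a_t=a^*}\frac{y_t(a^*)}{q_tx_t}.
\end{equation}
Given the past, every arm has positive probability, $q_t$ is the probability of
the cluster drawn, and $q_tx_t$ is the probability of the arm drawn. Hence
$\E[1/q_t]=n$, $\E[1/(q_tx_t)]=k$, and the last sum in \eqref{eq:up} has
expectation $\sum_ty_t(a^*)$. Summing \eqref{eq:low} over $t$ and comparing
expectations with \eqref{eq:up} gives
\[
 R(T)\le\frac{\ln n}\eta+\frac{\eta nT}2+\frac{\ln s}\beta+\frac{\beta kT}2
 =\sqrt{2nT\ln n}+\sqrt{2kT\ln s}.
\]
Only rounding remains. By \eqref{eq:n}, $n\le2p-1\le p^2$, so $n\ln n\le4p\ln p$.
If $k\ge2p$, then $s\le(k/p)^2$, so $k\ln s\le2k\ln(k/p)$. Otherwise
$s\le k\le2p-1$, so $k\ln s\le4p\ln p$.
\end{proof}

Cutting is needed only to obtain $\log(k/p)$ for unequal clusters. Without it, the
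explicit bound holds with $n=p$ and $s=\max_i|P^i|$.

\paragraph{$\blacksquare$ Takeaway.}
\textit{When each child reports its mix loss, the two levels telescope together.
It does not matter how often each cluster is visited.}

\subsection{Lipschitz Clusters: The Same Proof}\label{sec:lip}

In an \emph{$\ell$-partition} \cite{abob}, every cluster has diameter at most
$\ell$, so its rewards in any one round differ by at most $\ell$. This alone cannot
improve the worst-case rate. Indeed, let $k\ge2$, $T\ge32(k-1)\ln14$ and
$\ell\ge0.22\sqrt{(k-1)/T}$. Then every bandit algorithm has worst-case regret at
least $\sqrt{T(k-1)}/504$, even if \emph{all} rewards in each round are within
$\ell$ of each other \cite[Corollary 4]{gl}. Side information is therefore needed.
Shabat et al.\ suggest a feedback graph. We use one extra number per round.

\begin{definition}[$\ell$-baselines]
Let $\ell>0$. Numbers $u_t(P)\ge0$, fixed in advance, are \emph{$\ell$-baselines}
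if $u_t(P)\le y_t(a)\le u_t(P)+\ell$ for all rounds $t$, clusters $P$ and arms
$a\in P$. The algorithm is told only $u_t(P_t)$, after its pull.
\end{definition}

In an $\ell$-partition, the smallest loss in each cluster is an $\ell$-baseline.
Alternatively, observing one fixed arm $b$ of the selected cluster provides the
$2\ell$-baseline $\max\{0,y_t(b)-\ell\}$. Baselines remain valid when clusters are
cut. If the rewards are random, the condition must hold for their realized values.

\begin{theorem}\label{thm:lip}
Given $\ell$-baselines, run Algorithm~\ref{alg:main} with
$\beta=\ell^{-1}\sqrt{2\ln s/(kT)}$, charging the child
$(y_t(a_t)-u_t(P_t))/(q_tx_t)$ and the parent $r_t+u_t(P_t)/q_t$. Then
\[
 R(T)\le\sqrt{2nT\ln n}+\ell\sqrt{2kT\ln s}.
\]
For $\ell=\cO(1)$ this is
$\cO(\sqrt{pT\log p})+\cO(\ell\sqrt{kT\log(k/p)})$.
\end{theorem}

\begin{proof}
Let $z_t\ge0$ be the parent's charge. Since $0\le y_t(a_t)-u_t(P_t)\le\ell$,
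Claim~\ref{clm:hedge}(i) for the child gives
\[
 y_t(a_t)-\frac{\beta\ell^2}{2q_tx_t}\le q_tz_t\le y_t(a_t)\le1 .
\]
Thus \eqref{eq:low} holds with $z_t$ in place of $r_t$ and $\beta\ell^2$ in place
of $\beta$. The last sum in \eqref{eq:up} becomes
\[
 \sum_{t:\,P_t=P^*}\frac{u_t(P^*)}{q_t}
 +\sum_{t:\,a_t=a^*}\frac{y_t(a^*)-u_t(P^*)}{q_tx_t},
\]
which again has expectation $\sum_ty_t(a^*)$. Hence
$R(T)\le\frac{\ln n}\eta+\frac{\eta nT}2+\frac{\ln s}\beta+\frac{\beta\ell^2kT}2$.
Substitute the rates and round as before.
\end{proof}

\begin{corollary}
With $\sqrt k$ clusters of size $\sqrt k$ and $\ell$-baselines for some
$\ell\le k^{-1/4}$, the regret is at most $2k^{1/4}\sqrt{T\ln k}$.
\end{corollary}

\subsection{The Published Algorithm: Why It Must Change}\label{sec:lower}

In the published ABoB, the parent is an ordinary $p$-armed bandit algorithm that
sees its own choices and the resulting rewards. We show that the parent's own
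guarantee is incompatible with \eqref{eq:target}. The upper bounds above do not
depend on this subsection.

\begin{proposition}\label{prop:lower}
Let $k\ge4$ and $p\ge2$. Suppose that such a parent has regret at most $B>0$ on
every $p$-armed reward sequence of length $T$. Then for every partition into $p$
clusters and any children that use only bandit feedback, some reward sequence gives
\[
 R(T)\ge\min\Big\{\frac T{16},\ \frac{kT}{1024B}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $A$ be a smallest cluster and $\Delta=\min\{1/4,\,k/(256B)\}$. In environment
$0$, the rewards are independent Bernoulli variables, with mean $1/2$ in $A$ and
$1/2-\Delta$ elsewhere. All arms of a cluster have the same law. So, whatever the
children do, the parent faces a $p$-armed Bernoulli bandit with gap $\Delta$, and
it spends at most $B/\Delta$ rounds outside $A$ in expectation. At least $k/2$ arms
lie outside $A$. For one of them, $b$, the number $N_b$ of pulls therefore satisfies
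\[
 \E_0N_b\le\frac2k\min\{T,\,B/\Delta\}.
\]
Environment $1$ is the same, except that $b$ has mean $1/2+\Delta$. By the chain
rule \cite[Lemma 15.1]{ls}, the relative entropy between the two laws of the
observed history is $\E_0N_b$ times that between the two laws of arm $b$. It equals
\[
 \E_0N_b\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}
 \le\frac{2B}{k\Delta}\cdot16\Delta^2\le\frac18 .
\]
By Pinsker's inequality the total variation distance is at most $1/4$, so
$\E_1N_b\le\E_0N_b+T/4\le3T/4$. In environment $1$, every other arm is worse than
$b$ by at least $\Delta$. The regret, averaged over the random rewards, is thus at
least $\Delta T/4$, and some fixed sequence attains at least this average.
\end{proof}

Take $p=\sqrt k$ equal clusters and $T\ge k^2$. Standard EXP3 has
$B=\cO(\sqrt{pT\log p})$ \cite{auer}, which is the parent guarantee used in
\cite{abob}. The proposition gives $R(T)=\Omega(k^{3/4}\sqrt{T/\log k})$, whereas
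\eqref{eq:target} is $\cO(\sqrt{kT\log k})$. This refutes
\cite[Theorem 6.2]{abob}, under any reading of the children's update. The same
argument applies to a Tsallis-INF parent.

\subsection{Discussion: The Two Proofs}

\paragraph{The gap in the original argument.}
The proof in \cite{abob} passes through the total reward of the best cluster,
viewed as a virtual arm. In part (1) of their Claim 6.1, this must be the reward
offered by a child trained only on the rounds in which it was selected, since that
is what the parent competes with. In part (2), it must be the reward of a child
trained on all $T$ rounds. These are different quantities. Inequality
\eqref{eq:up} concerns only the run that actually occurred. It also makes the
three-part regret decomposition and the optimization over visit counts unnecessary.

\paragraph{Black-box children.}
Theorem 6.5 of \cite{abob} allows any child whose stand-alone regret on $k'$ arms of
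diameter $\ell$ is $\cO(\ell\sqrt{k'T\log k'})$. We make no such black-box claim.
At $\ell=1$ that hypothesis is the usual EXP3 guarantee and the conclusion is
\eqref{eq:target}, so Proposition~\ref{prop:lower} shows that the hypothesis does
not suffice for the published algorithm.

\section{Conclusion}

The regret bound stated for ABoB fails when both levels learn from raw rewards. For
the nested version it holds for every partition, by two uses of one elementary
claim. Our counterexamples concern the worst case and do not contradict the
measurements in \cite{abob}. We have run no experiments, and it remains to be tested
whether the nested version retains those empirical gains.

\appendix
\section{Technical Appendix}

Neither of the following results is needed for Theorems~\ref{thm:main}
and~\ref{thm:lip}.

\subsection{Effect of Retuning EXP3}\label{app:tuning}

Proposition~\ref{prop:lower} leaves open whether a deliberately slower parent could
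rescue the published algorithm. For classical EXP3 \cite{auer} it cannot. On two
options, with parameter $\gamma\in(0,1]$, this algorithm picks option $j$ with
probability
\[
 (1-\gamma)\frac{e^{\gamma\hat G(j)/2}}{e^{\gamma\hat G(1)/2}+e^{\gamma\hat G(2)/2}}+\frac\gamma2 .
\]
The estimate $\hat G(j)$ starts at $0$. Whenever $j$ is picked, it grows by the
reward divided by this probability.

\begin{proposition}
Run the published ABoB on two clusters of two arms, with classical EXP3 at both
levels. However the parameters are chosen as functions of $T$, the worst-case regret
is not $o(T)$.
\end{proposition}

\begin{proof}
Suppose that it is $o(T)$. Call the clusters $A$ and $P=\{b,g\}$. Let $\gamma$ be
the parent's parameter and $\gamma'$ that of the child of $P$. Take $T=40m$ with
$m\to\infty$.

\emph{The parameters.} Let $g$ always pay $1$ and all other arms $0$. Exploration
alone gives regret at least $\max\{\gamma,\gamma'\}T/2$, so $\gamma,\gamma'\to0$.
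The parent's estimate of $P$ is nondecreasing and has final expectation at most $T$.
With probability at least $1/2$ it never exceeds $2T$, and then $A$ has probability
at least $1/(1+e^{\gamma T})$ in every round. The regret is thus at least
$T/(2+2e^{\gamma T})$, so $\gamma T\to\infty$. The same argument for the child's
estimate of $g$ gives $\gamma'T\to\infty$.

\emph{The instance.} Now let both arms of $A$ always pay $3/4$. In the first $2m$
rounds $b$ pays $1$ and $g$ pays $0$. Afterwards $b$ pays $0$ and $g$ pays $1$. Let
$\tau$ be the round of the $m$th visit to $P$ after round $2m$, or $T$ if there is
no such visit. Let $V\le m$ count the visits to $P$ in $(2m,\tau]$, and let $N$
count the pulls of $g$ among them.

\emph{The child is slow: $\E N=o(m)$.} Let $M$ count the pulls of $b$ in the first
$2m$ rounds. If all later rewards were set to $0$, the regret would be at least
$\E[2m-M]/4$. Hence $\E[2m-M]=o(m)$, and with probability $1-o(1)$ we have
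$\hat G(b)\ge M\ge7m/4$ after round $2m$. After round $\tau$, the difference
$\hat G(g)-V$ is a sum of at most $m$ martingale increments, each of conditional
variance at most $2/\gamma'$. As $2m/\gamma'=o(m^2)$, Chebyshev's inequality shows
that, with probability $1-o(1)$, we have $\hat G(g)\le5m/4$ at time $\tau$, and hence
at all earlier times. On these two events, $g$ has probability at most
$\gamma'/2+e^{-\gamma'm/4}=o(1)$ at each of the $V$ visits. Since $\E N$ is the
expected sum of the probabilities of $g$ at these visits, $\E N=o(m)$.

\emph{The parent gives up.} Put $\lambda=\gamma/2$ and
$W=e^{\lambda\hat G(A)}+e^{\lambda\hat G(P)}$. Let $q_t\ge\lambda$ be the
probability of the selected cluster, whose share of $W$ is at most $q_t/(1-\gamma)$.
Since $e^v\le1+v+v^2$ on $[0,1]$, round $t$ increases $\ln W$ by at most
$(\lambda c_t(a_t)+\lambda^2/q_t)/(1-\gamma)$. Sum this up to $\tau$. Initially
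$W=2$, always $\ln W\ge\lambda\hat G(A)$, and $\E[1/q_t]=2$. By optional stopping,
$\hat G(A)$ has expectation $\frac34\E\tau$ at time $\tau$. Therefore
\[
 \E\sum_{t\le\tau}c_t(a_t)\ge(1-\gamma)\tfrac34\E\tau-\frac{\ln2}\lambda-2\lambda T
 =\tfrac34\E\tau-o(m).
\]
On the other hand, on every run,
\[
 \sum_{t\le\tau}\big(c_t(a_t)-\tfrac34\big)\le\tfrac m2+N-\tfrac34V .
\]
Thus $\E V\le2m/3+o(m)$, and $V<m$ with probability at least $1/3-o(1)$.

When $V<m$, the algorithm plays $A$ in at least $37m$ of the last $38m$ rounds, and
each time it loses $1/4$ against $g$. On any run it gains at most $2m$ against $g$
in the first $2m$ rounds, and nothing later. Hence
$R(T)\ge(37/12-2-o(1))m>T/40$ for large $m$, a contradiction.
\end{proof}

\subsection{Effect of More Levels}\label{app:tree}

The abstract of \cite{abob} quotes its rates without logarithms. These also follow
from Claim~\ref{clm:hedge}, if the parent and each child are replaced by binary
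trees of learners.

\begin{proposition}
With $\ell$-baselines, a binary hierarchy of learners has regret
$\cO(\sqrt{pT}+\ell\sqrt{kT})$. In particular, taking $u_t\equiv0$ and $\ell=1$
gives $\cO(\sqrt{kT})$ with no side information.
\end{proposition}

\begin{proof}
Let $h'=\lceil\log_2n\rceil$ and $h=h'+\lceil\log_2s\rceil$, so that $2^{h'}\le4p$
and $2^h\le16k$. Place the arms at depth $h$ of a tree whose inner nodes have one or
two successors and whose nodes at depth $h'$ are the clusters. Put $\ell_j=1$ for
$j\le h'$ and $\ell_j=\ell$ for $j>h'$. Each node at depth $j-1$ runs a learner on
its successors, with rate $\lambda_j=\ell_j^{-1}\sqrt{2\ln2/(2^jT)}$.

A round descends from the root to an arm. Let $\pi_j$ be the probability of reaching
the node drawn at depth $j$, with $\pi_0=1$. Write $y=y_t(a_t)$ and $u=u_t(P_t)$.
Start from $z_h=(y-u)/\pi_h$. For $j=h,\dots,1$, charge $z_j$ to the learner at depth
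$j-1$ on the path, and let $z_{j-1}$ be its report. The one exception is that
$u/\pi_{h'}$ is added to $z_{h'}$ as soon as $z_{h'}$ is formed.

By Claim~\ref{clm:hedge}(i) with $x=\pi_j/\pi_{j-1}$, the report $r\ge0$ for the
charge $z_j$ satisfies
\[
 \pi_jz_j-\frac{\lambda_j(\pi_jz_j)^2}{2\pi_j}\le\pi_{j-1}r\le\pi_jz_j .
\]
By induction up the path, $\pi_jz_j\le y-u\le\ell$ for $j>h'$, and
$\pi_jz_j\le y\le1$ for $j\le h'$. Hence
$z_0\ge y-\sum_{j=1}^h\lambda_j\ell_j^2/(2\pi_j)$. Here $\E[1/\pi_j]$ is the number
of nodes at depth $j$, which is at most $2^j$.

Claim~\ref{clm:hedge}(ii), applied along the path to $a^*$, bounds the sum of $z_0$
over all rounds by $\sum_j(\ln2)/\lambda_j$ plus the unbiased estimate of
$\sum_ty_t(a^*)$ from the proof of Theorem~\ref{thm:lip}, with $q_t=\pi_{h'}$ and
$q_tx_t=\pi_h$. Therefore
\[
 R(T)\le\sum_{j=1}^h\Big(\frac{\ln2}{\lambda_j}+\frac{\lambda_j\ell_j^22^jT}2\Big)
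 =\sum_{j=1}^h\ell_j\sqrt{2^{j+1}T\ln2}
 =\cO\big(\sqrt{pT}+\ell\sqrt{kT}\big).\qedhere
\]
\end{proof}

\end{document}
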